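# Distributed Population Dynamics: Local Stabilization of Families of Games by One Periodic Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed population dynamics allow agents to change strategy only along the links of a graph. We use this graph as a control input: it varies periodically, without feedback, and its nodes may carry mixed strategies. Consider interior Nash equilibria of games with at least five strategies whose Jacobians form a compact set of nonsingular matrices, all negative definite on the same three strategies. We prove that a single periodic network makes all these equilibria locally exponentially stable if and only if every symmetric Jacobian in the set is negative definite. This holds for the distributed replicator, Smith, and projection dynamics, at states whose node masses have a given positive lower bound. If one strategy is split into three copies with an arbitrarily weak, fixed cyclic interaction, then one network locally stabilizes every interior equilibrium of every game with $n\ge3$ strategies, given bounds on the Jacobian and its inverse. We also characterize the regular interior equilibria that can be stabilized individually when $n\ge5$, and give a sufficient condition that uses pure strategies only.

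## I. INTRODUCTION

Population dynamics model large groups of agents who repeatedly move to better-paid strategies [1]. Barreiro-Gomez, Obando, and Quijano [2] confined these moves to the links of a graph whose nodes are the strategies. For every connected graph, they showed that the resulting replicator and Smith dynamics stabilize an interior equilibrium of a strictly concave potential game. They also studied the projection dynamics in stable games. Their simulations suggested that the graph affects the transient but not the long-run behavior. The assumptions on the game limit the applications, because they constrain the interactions among all strategies, which a designer often does not know.

Outside these classes, a fixed graph has limited power. On such a graph, the replicator and projection dynamics are positive definite dynamics in the sense of [3], [4], and equilibria of index $-1$ cannot be stable [5]. Related impossibility results hold for time-invariant uncoupled dynamics [6]. One remedy is to tune rates or a metric to the given problem [7], [8]. Another is to equip the learning rule with filters. These can be tuned to a given game and its small perturbations [9], and they have limitations of their own [9], [10].

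This paper asks what can be achieved by deciding only who meets whom. Agents keep the memoryless protocols of [2], so every switch leads to a strategy that currently pays more. The graph follows a periodic schedule that observes neither payoffs nor states. For interior equilibria with nonsingular Jacobian, we obtain four results on local exponential stability. The first three allow finitely many additional nodes that carry mixed strategies.

1. With at least five strategies, one network stabilizes a whole compact family of Jacobians, provided that they satisfy a common condition on one plane and that the symmetric ones are negative definite (Theorem 1). The family may contain saddles of either index.
2. After a small, game-independent modification that splits one strategy into three, only bounds on the Jacobian and its inverse are needed (Theorem 2).
3. With at least five strategies, an individual equilibrium can be stabilized if and only if its Jacobian is negative definite, or is nonsymmetric and not positive semidefinite (Theorem 3).
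4. For the replicator and projection dynamics, pure strategies suffice under a sign condition on two links and a generic nondegeneracy condition (Theorem 4).

Stabilization by periodic inputs goes back to vibrational control [11], and periodic compensators can stabilize several plants at once [12]. Here no gain can change sign, since mass always flows toward higher payoffs. We recover reversible motions from slow cycles of equilibrated links, in the spirit of geometric pumps [13]. We then combine Lie brackets with polynomial approximation, as in ensemble control [14], [15], using a trace identity from the theory of polynomial identities [16]. Theorem 4 uses the saturation method of [17]. To our knowledge, these ideas have not previously been shown to stabilize families of games through payoff-improving revisions.

Section II fixes the notation. Section III presents the dynamics and the motions generated by cycles of links. Section IV contains the controllability and stability results. Section V gives examples, and Sections VI and VII discuss the scope of the results.

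## II. PRELIMINARIES

### A. Graphs

A *periodic network* is a finite node set $\mathcal V=\{1,\dots,N\}$ with a periodic, piecewise constant set $\mathcal E(t)$ of undirected, unweighted links. The neighbors of node $i$ at time $t$ form the set $\mathcal N_i(t)$.

### B. Population Games

Let $\Delta=\{x\in\mathbb R^n_+:\sum_kx_k=1\}$ and $T\Delta=\{y\in\mathbb R^n:\sum_ky_k=0\}$. A *game* is a continuously differentiable map $F=(f_1,\dots,f_n):\Delta\to\mathbb R^n$. An *interior equilibrium* is a point $x^*\in\operatorname{int}\Delta$ at which all the $f_k$ are equal. Its *Jacobian* is the operator $A$ on $T\Delta$ defined by
$$v^\top Au=v^\top DF(x^*)u,\qquad u,v\in T\Delta .$$
We regard $A$ as a matrix in an orthonormal basis of $T\Delta$. The equilibrium is *regular* if $A$ is nonsingular, and its *index* is then the sign of $\det(-A)$. Definiteness refers to the form $v^\top Av$ and does not presuppose symmetry. Potential games have symmetric Jacobians.

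Each node $i$ carries a strategy $s_i\in\Delta$, and the first $n$ nodes carry the pure strategies. Populations of mixed strategists are classical [18], and the twin strategy in [2] is a special case. If $z_i$ is the mass at node $i$, with $\sum_iz_i=1$, then the aggregate state and the node payoffs are
$$x=\sum_{i\in\mathcal V}z_is_i,\qquad p_i=s_i^\top F(x).$$
An *equilibrium state* over $x^*$ is a mass vector $z^*$ with positive entries and aggregate $x^*$. Such states exist because $x^*$ is interior.

**Definition 1.** An equilibrium state $z^*$ is *exponentially stable* if there are $c,\gamma>0$ such that every solution starting sufficiently close to $z^*$ satisfies
$$\|x(t)-x^*\|\le ce^{-\gamma t}\|x(0)-x^*\|,\qquad t\ge0 .$$

For the dynamics below, $\|\dot z\|=O(\|x-x^*\|)$. Hence $z(t)$ then stays near $z^*$ and converges to an equilibrium state.

We write $E_{jk}=e_je_k^\top$ and $\operatorname{ad}Y=[Y,\cdot\,]$, and we denote by $\mathfrak{sl}_m$ the real traceless $m\times m$ matrices. The symmetric and skew-symmetric parts of a matrix $C$ are $C_s$ and $C_a$.

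## III. GENERAL DYNAMICS ON PERIODIC GRAPHS

### A. Distributed Population Dynamics

The dynamics of [2] that we study have the form
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}w_{ij}\,(p_i-p_j),\tag{1}$$
with the following weights.

1) *Distributed replicator dynamics (DRD):* $w_{ij}=z_iz_j$.

2) *Distributed Smith dynamics (DSD):* $w_{ij}$ is the mass at the endpoint with the lower payoff, with ties broken arbitrarily.

3) *Distributed projection dynamics (DPD):* $w_{ij}=1$. As in [2], these dynamics conserve total mass but need not preserve nonnegativity.

For nonnegative masses, $z_iz_j\le w_{ij}\le1$ in all three cases. Call $v_{ij}=s_i-s_j$ the *direction* of the link $\{i,j\}$. Then $y=x-x^*$ satisfies
$$\dot y=Q(t)\big(Ay+o(\|y\|)\big),\qquad Q(t)=\sum_{\{i,j\}\in\mathcal E(t)}w_{ij}v_{ij}v_{ij}^\top.\tag{2}$$
Every nonzero $v\in T\Delta$ is a positive multiple of the direction of a link: its positive and negative parts, normalized to have sum one, serve as the endpoints.

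Suppose that only one link is active, with direction $v$ such that $v^\top Av<0$. The linear part of (2) then has the transition matrix
$$P_v+\exp\Big(v^\top Av\int w\,dt\Big)(I-P_v),\qquad P_v=I-\frac{vv^\top A}{v^\top Av}.\tag{3}$$
A long activation therefore applies approximately the projection $P_v$, whichever protocol is used. This projection does not change when $v$ is rescaled.

### B. Dynamics Generated by Cycles of Links

Let $\mathcal K$ be a set of Jacobians. For $v,u\in T\Delta$, put
$$D_A(v,u)=(v^\top Av)(u^\top Au)-(v^\top Au)(u^\top Av).$$
Notice that
$$D_A(v,u)=D_{A_s}(v,u)+(v^\top A_au)^2.\tag{4}$$

**Assumption 1.** *The set $\mathcal K$ is compact, its elements are nonsingular, and its symmetric elements are negative definite.*

**Assumption 2.** *There are $\bar v,u\in T\Delta$ such that $\bar v^\top A\bar v<0$ and $D_A(\bar v,u)>0$ for all $A\in\mathcal K$.*

By (4), Assumption 2 holds if every $A\in\mathcal K$ is negative definite on the plane of redistributions among three fixed strategies.

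Let $\mathcal O$ be an open neighborhood of $\bar v$, small enough that Assumption 2 holds with any $v\in\mathcal O$ in place of $\bar v$. We regard each $P_v$ as a function of $A\in\mathcal K$. Let $\mathcal S$ be the uniform closure of the finite products of the functions $P_v$, $v\in\mathcal O$. It is a closed semigroup. The directions in each product are the same for all $A$.

Fix $v\in\mathcal O$ and let $m=n-2$. Complete $v$ and $u_1=u$ to a basis $v,u_1,\dots,u_m$ of $T\Delta$. Let $\pi y\in\mathbb R^m$ be the coordinates of $y$ along $u_1,\dots,u_m$, and define
$$U=P_v[u_1\ \cdots\ u_m],\qquad C=\frac{U^\top AU}{v^\top Av}.\tag{5}$$
Then $P_v=U\pi$, $\pi U=I$, and $v^\top AU=0$. In the basis formed by $v$ and the columns of $U$, the bilinear form $A$ is block triangular. Hence $C$ is nonsingular, and $C_{11}=D_A(v,u)/(v^\top Av)^2>0$.

The continuous functions $G:\mathcal K\to\mathbb R^{m\times m}$ with $UG\pi\in\mathcal S$ form a closed semigroup $\mathcal S_v$ containing $I$. Let $\mathfrak g$ be the Lie algebra generated by the functions $\Omega C$, where $\Omega$ ranges over the constant skew-symmetric matrices. Let $\bar{\mathfrak g}$ be its uniform closure.

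**Lemma 1.** *The semigroup $\mathcal S_v$ contains $\Pi=I-E_{11}C/C_{11}$, and it contains $e^Z$ for every $Z\in\bar{\mathfrak g}$.*

*Proof.* Take a closed polygon $0=\xi_0,\xi_1,\dots,\xi_k=0$ in $\mathbb R^m$. For small $\varepsilon>0$, apply in order the projections with directions $v+\varepsilon[u_1\cdots u_m]\xi_j\in\mathcal O$. Up to scale, these directions are
$$v_j=v+U\theta_j,\qquad \theta_j=\varepsilon\xi_j+O(\varepsilon^2),\qquad\theta_0=\theta_k=0 .$$
All error terms are uniform on $\mathcal K$.

Write the vector entering step $j$ as $Uq_j$ plus a multiple of $v_j$. The step maps it to $Uq_j-v_j\alpha_j^\top q_j$, where
$$\alpha_j^\top=\frac{v_j^\top AU}{v_j^\top Av_j}=\varepsilon\xi_j^\top C+O(\varepsilon^2).$$
Since $v_j=v_{j+1}-U(\theta_{j+1}-\theta_j)$, we obtain $q_{j+1}=q_j+(\theta_{j+1}-\theta_j)\alpha_j^\top q_j$. Thus $\mathcal S_v$ contains
$$I+\varepsilon^2SC+O(\varepsilon^3),\qquad S=\sum_{j=0}^{k-1}(\xi_{j+1}-\xi_j)\xi_j^\top.$$
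Set $\varepsilon^2=t/r$, take the $r$th power, and let $r\to\infty$. This gives $e^{tSC}\in\mathcal S_v$ for all $t\ge0$.

The polygon $0,e_1,0$ has $S=-E_{11}$, and $e^{-tE_{11}C}\to\Pi$ uniformly as $t\to\infty$. Hence $\Pi\in\mathcal S_v$.

Next, subdivide the sides of the square $0,e_i,e_i+e_j,e_j,0$ ever more finely. Then $S\to\oint d\xi\,\xi^\top=E_{ji}-E_{ij}$. Exchanging $i$ and $j$ changes the sign. Therefore, $(E_{ji}-E_{ij})C$ belongs to
$$\{Z:\ e^{tZ}\in\mathcal S_v\text{ for all }t\in\mathbb R\}.$$
By the Trotter product and commutator formulas, which hold in every Banach algebra, this set is a closed Lie algebra. It therefore contains $\bar{\mathfrak g}$. $\square$

**Remark 1.** If $C$ is symmetric, the motions $\dot q=\Omega Cq$ conserve $q^\top Cq$. The next lemma shows that, for $m\ge3$, any asymmetry allows them to generate every linear map of determinant one. $\diamond$

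## IV. CONTROLLABILITY AND STABILITY ANALYSIS

### A. Controllability Analysis

We first treat one matrix $C$, and then a compact set of them.

**Lemma 2.** *Let $m\ge3$, and let $C\in\mathbb R^{m\times m}$ be nonsingular and nonsymmetric. Then the Lie algebra $\mathfrak l$ generated by the matrices $\Omega C$, with $\Omega$ skew-symmetric, contains $\mathfrak{sl}_m$.*

*Proof.* For $a,b\in\mathbb R^m$, put $g=D_{C_s}(a,b)$ and $h=a^\top C_ab$. The polynomial $h$ is not identically zero.

Neither is $g+ch^2$, for any $c>0$. Otherwise $g\le0$ everywhere, so $C_s$ has at most one positive and one negative eigenvalue. As $m\ge3$, there is then $a\ne0$ with $C_sa=0$. For this $a$ and all $b$ we have $g=0$, and hence $h=0$. Thus $Ca=0$, a contradiction.

We can therefore fix $a,b$ such that $h$, $g+h^2$, and $9g+h^2$ are all nonzero. Let $Z_0=(ba^\top-ab^\top)C$ and $V_1=\operatorname{span}\{a,b\}$. The eigenvalues $\lambda_1,\lambda_2$ of $Z_0$ on $V_1$ satisfy
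$$\lambda_1+\lambda_2=2h,\qquad\lambda_1\lambda_2=g+h^2,\qquad(\lambda_1-2\lambda_2)(\lambda_2-2\lambda_1)=9g+h^2.\tag{6}$$
In particular, $\mathbb R^m=V_1\oplus V_0$, where $V_0=\ker Z_0=\{q:a^\top Cq=b^\top Cq=0\}$. On the matrix blocks $\operatorname{Hom}(V_0,V_1)$, $\operatorname{Hom}(V_1,V_0)$, and $\operatorname{End}(V_1)$, the operator $\operatorname{ad}Z_0$ has the respective spectra
$$\{\lambda_1,\lambda_2\},\qquad\{-\lambda_1,-\lambda_2\},\qquad\{0,\pm(\lambda_1-\lambda_2)\}.$$
These sets are pairwise disjoint by (6).

The space $V_0'=\{w:w^\top Ca=w^\top Cb=0\}$ is also a complement of $V_1$. Take $r\in V_1$ and $w\in V_0'$, and write $w=w_1+w_0$ with $w_i\in V_i$. Then $\mathfrak l$ contains
$$(rw^\top-wr^\top)C=rw^\top C-w_0r^\top C-w_1r^\top C.$$
The three terms lie in the three blocks above, in that order. Real polynomials in $\operatorname{ad}Z_0$ separate them, so each belongs to $\mathfrak l$.

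The covectors $w^\top C$ fill the annihilator of $V_1$, the covectors $r^\top C$ fill that of $V_0$, and the vectors $w_0$ fill $V_0$. Hence $\mathfrak l$ contains both off-diagonal blocks, and these generate $\mathfrak{sl}_m$. $\square$

The elements of $\mathfrak g$ depend on $A$ only through $C$, so we may regard them as functions of $C$.

**Lemma 3.** *Let $m\ge3$, let $\mathcal C$ be a compact set of nonsingular $m\times m$ matrices, and form $\bar{\mathfrak g}$ on $\mathcal C$. Every nonsymmetric $C_0\in\mathcal C$ has a compact neighborhood $\mathcal U$ in $\mathcal C$ such that each continuous map $\mathcal U\to\mathfrak{sl}_m$ is the restriction of an element of $\bar{\mathfrak g}$.*

*Proof.* Let $\mathfrak g_0$ consist of the elements of $\mathfrak g$ that are traceless at every point. It contains all brackets, so its values at $C_0$ fill $\mathfrak{sl}_m$ by Lemma 2. Put $\nu=m^2-1$, and choose $Y_1,\dots,Y_\nu\in\mathfrak g_0$ whose values form a basis at $C_0$, and hence near $C_0$.

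Let $\mathcal B$ be the associative algebra of maps $\mathcal C\to\operatorname{End}(\mathfrak{sl}_m)$ generated by the $\operatorname{ad}Y$, $Y\in\mathfrak g$. It maps $\mathfrak g_0$ into itself. Since $\mathfrak{sl}_m(\mathbb C)$ is simple, Burnside's theorem shows that the values of $\mathcal B$ at $C_0$ fill $\operatorname{End}(\mathfrak{sl}_m)$. Let $\mathcal R$ be the algebra of real functions generated by the constants and the traces $\operatorname{tr}T$, $T\in\mathcal B$.

*Step 1: Multiplication by $\mathcal R$.* Choose $T_1,\dots,T_\nu\in\mathcal B$ such that $T_iY_j=\delta_{ij}H_i$ at $C_0$, where $H_i=E_{11}-E_{22}$ for $i<\nu$ and $H_\nu=E_{12}$. Define
$$\Lambda(X_1,\dots,X_\nu)=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\big[T_1X_{\sigma(1)},\big[\cdots,[T_{\nu-1}X_{\sigma(\nu-1)},T_\nu X_{\sigma(\nu)}]\cdots\big]\big],$$
where $\sigma$ runs over all permutations. If all $X_i$ lie in $\mathfrak g_0$, so does this expression. At each point of $\mathcal C$, $\Lambda$ is an alternating $\nu$-linear map on a space of dimension $\nu$. Consequently,
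$$\sum_{i=1}^\nu\Lambda(X_1,\dots,TX_i,\dots,X_\nu)=(\operatorname{tr}T)\,\Lambda(X_1,\dots,X_\nu),\qquad T\in\mathcal B.$$
The linear span of $\Lambda(\mathfrak g_0,\dots,\mathfrak g_0)$ is therefore closed under multiplication by $\mathcal R$.

The element $Y=\Lambda(Y_1,\dots,Y_\nu)$ equals $2^{\nu-1}E_{12}\ne0$ at $C_0$. Choose $T_j'\in\mathcal B$ so that the $Z_j=T_j'Y$, $j=1,\dots,\nu$, form a basis of $\mathfrak{sl}_m$ at $C_0$. Then
$$\varphi Z_j=T_j'(\varphi Y)\in\mathfrak g_0\qquad\text{for all }\varphi\in\mathcal R.\tag{7}$$

*Step 2: The algebra $\mathcal R$ separates points near $C_0$.* Suppose that all its elements agree at two points $C,C'$ close to $C_0$. Taking the traceless part of the value at $C$, or at $C'$, gives two surjective Lie homomorphisms $\mathfrak g\to\mathfrak{sl}_m$. The Killing form of $\mathfrak{sl}_m$ is nondegenerate. Hence each kernel is the radical of the bilinear form $\operatorname{tr}(\operatorname{ad}X\operatorname{ad}X')$ on $\mathfrak g$, evaluated at the corresponding point. These two forms coincide, so the kernels coincide.

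The homomorphisms thus differ by an automorphism of $\mathfrak{sl}_m$. It sends $Y_i(C)$ to $Y_i(C')$, so it is close to the identity. Since every derivation of $\mathfrak{sl}_m$ is inner, it is conjugation by some matrix $R$. For all skew-symmetric $\Omega$, we obtain
$$R\,\Omega C\,R^{-1}=\Omega C'+\ell(\Omega)I,\qquad\ell(\Omega)=\tfrac1m\operatorname{tr}\big(\Omega(C-C')\big).\tag{8}$$

Let $\Omega=ba^\top-ab^\top$, with $(a,b)$ in a small fixed neighborhood of the pair chosen for $C_0$ in Lemma 2. The matrix $\Omega C'$ is singular, so (8) makes $\ell(\Omega)$ an eigenvalue of $\Omega C$. By (6), the nonzero eigenvalues of $\Omega C$ are bounded away from zero, whereas $\ell(\Omega)$ is small. Thus $\ell(\Omega)=0$ for an open set of pairs $(a,b)$, and hence $\ell\equiv0$.

Comparing ranges in (8) now shows that $R$ preserves every plane. Since $m\ge3$, it preserves every line and is scalar. Then $\Omega C=\Omega C'$ for all $\Omega$, which gives $C=C'$.

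*Step 3: Extension.* Take a compact neighborhood $\mathcal U$ on which the $Z_j$ form a basis and $\mathcal R$ separates points. A continuous map $\mathcal U\to\mathfrak{sl}_m$ can be written as $\sum_j\varphi_jZ_j$ with continuous coefficients.

Identify the points of $\mathcal C$ that $\mathcal R$ does not separate. The quotient is a compact Hausdorff space in which $\mathcal U$ embeds. By Tietze's theorem, each $\varphi_j$ extends to this quotient. By the Stone–Weierstrass theorem, the extension is a uniform limit of elements of $\mathcal R$. The claim follows from (7). $\square$

**Proposition 1.** *Let $n\ge5$, and let Assumptions 1 and 2 hold. Then there are $v_1,\dots,v_k\in\mathcal O$ such that*
$$\|P_{v_k}\cdots P_{v_1}\|\le\tfrac12\qquad\text{for all }A\in\mathcal K .$$

*Proof.* We show that $0\in\mathcal S$.

First, let $A_0\in\mathcal K$ be nonsymmetric. The nonzero alternating form $A_0-A_0^\top$ vanishes on the kernel of a covector $\omega\neq0$ only if $\omega\wedge(A_0-A_0^\top)=0$. In dimension at least three, this equation defines a proper subspace of covectors. The covectors $v^\top A_0$, $v\in\mathcal O$, fill an open set. We can therefore choose $v\in\mathcal O$ so that the matrix $C_0$ given by (5) is nonsymmetric.

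Apply Lemma 3 to the image of $\mathcal K$ under (5). Let $J$ be a cyclic permutation matrix of order $m$, with one sign changed if necessary to make $\det J=1$. Write $J=e^\Xi$ with $\Xi$ skew-symmetric. The matrix $B=[e_1\ \Pi e_2\ \cdots\ \Pi e_m]$ is invertible and depends continuously on $C$. Lemma 3 provides $Z\in\bar{\mathfrak g}$ that equals $B\Xi B^{-1}$ near $C_0$. There,
$$\Pi e^Z=B\operatorname{diag}(0,1,\dots,1)\,J\,B^{-1},\qquad\text{so}\qquad(\Pi e^Z)^m=0 .$$
By Lemma 1, $U(\Pi e^Z)^m\pi$ is an element of $\mathcal S$. It vanishes on a neighborhood of $A_0$ in $\mathcal K$.

Second, take a basis of $T\Delta$ contained in $\mathcal O$, and multiply the corresponding projections. If $A\in\mathcal K$ is symmetric, these are orthogonal projections for the inner product $-A$, and they have no common nonzero fixed vector. Their product is then a strict contraction for that inner product. The symmetric elements of $\mathcal K$ form a compact set, so some power $W_0$ of the product has Euclidean norm below $1/2$ at all of them.

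The set $\mathcal K_1=\{A\in\mathcal K:\|W_0\|\ge1/2\}$ is compact and contains only nonsymmetric matrices. Cover it by finitely many of the neighborhoods found above, and let $W_1\in\mathcal S$ be the product of the associated elements. Then $W_1$ is bounded on $\mathcal K$ and vanishes on $\mathcal K_1$. Hence $W_1W_0^r\to0$ uniformly as $r\to\infty$. $\square$

### B. Stability Analysis

Given a list of links and a dwell time $T$, consider the following periodic network. In each period, the complete graph is active for one unit of time, and then each listed link is active alone for a time $T$. The first phase is not needed for stability. We include it so that all strategies are compared in every period.

**Theorem 1.** *Let $n\ge5$, and let $\mathcal K$ satisfy Assumptions 1 and 2. There are a finite node set and a list of links, depending only on $\mathcal K$, with the following properties.*

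*i) For each $\zeta>0$ there is $T_0$ such that the following holds for every $T\ge T_0$. For every game and every interior equilibrium $x^*$ with Jacobian in $\mathcal K$, all equilibrium states over $x^*$ with entries at least $\zeta$ are exponentially stable under DRD, DSD, and DPD.*

*ii) If such a game is affine and $T$ is large, then $x(t)\to x^*$ exponentially under DPD from every initial state of total mass one.*

*Proof.* Add nodes that realize the directions in Proposition 1 as links. This fixes $N$. In (2) we have $\|Q(t)\|\le N^2$. Hence the transition matrix of the linear part over the first phase has norm at most $\Gamma=\exp(N^2\max_{\mathcal K}\|A\|)$. Form the list by repeating the links of Proposition 1 a number $r$ of times, where $2^{-r}\Gamma\le1/8$.

While all masses are at least $\zeta/2$, the weights lie in $[\zeta^2/4,1]$. By (3), the transition matrix of each single-link phase tends to the corresponding projection as $T\to\infty$. The convergence is uniform over $A\in\mathcal K$ and over all measurable weights in this interval. Choose $T_0$ so that, for $T\ge T_0$, the transition matrix over a full period has norm at most $1/4$ for all such data.

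Fix $T$ and a game, and let $\tau$ be the period. Apply the preceding bound to the weights generated by a solution of (1). For small $y(0)$, Gronwall's inequality and variation of constants in (2) give
$$\max_{0\le t\le\tau}\|y(t)\|\le c_1\|y(0)\|,\qquad\|y(\tau)\|\le\tfrac14\|y(0)\|+o(\|y(0)\|)\le\tfrac12\|y(0)\|.$$
The same estimates hold in each later period, as long as the masses remain at least $\zeta/2$.

Moreover, $\|\dot z\|\le c_2\|y\|$ near $x^*$. Until some mass reaches $\zeta/2$, the total displacement of $z$ is therefore at most $2c_1c_2\tau\|y(0)\|$. If $z(0)$ is close enough to $z^*$, no mass ever reaches $\zeta/2$. This proves *i)*.

For an affine game under DPD, (2) has no remainder and all weights equal one. The contraction is then global, which proves *ii)*. $\square$

**Remark 2.** If $\bar v=e_1-e_2$, shrinking $\mathcal O$ makes every added node an arbitrarily small perturbation of strategy 1 or strategy 2. $\diamond$

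The structural hypotheses of Theorem 1 can be supplied by a modification that does not depend on the game. Fix $\sigma>0$. Replace strategy 1 by three copies with masses $\xi_1,\xi_2,\xi_3$, so that $x_1=\xi_1+\xi_2+\xi_3$. Give copy $k$ the payoff
$$f_1(x)+\sigma(\xi_{k+1}-\xi_k),\qquad k\in\mathbb Z/3\mathbb Z.\tag{9}$$
Each interior equilibrium of $F$ *lifts* to the modified game by splitting $x_1^*$ equally. The added terms vanish at the lift.

**Theorem 2.** *Let $n\ge3$, $\kappa\ge1$, and $\sigma>0$. Consider all games with $n$ strategies, and all their regular interior equilibria with $\|A\|\le\kappa$ and $\|A^{-1}\|\le\kappa$. The conclusions of Theorem 1 hold for the lifts of all these equilibria under (9), with a node set and a list of links that depend only on $n,\kappa,\sigma$.*

*Proof.* The tangent space of the modified game is the direct sum of two subspaces. The first consists of the vectors with equal entries on the three copies. The second is the plane of redistributions among the copies.

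The Jacobian of the lift, as a bilinear form, is block diagonal for this decomposition. The first block is $A$, after merging the copies. The second block is $\sigma(R-I)$, where $R$ is a rotation by $2\pi/3$.

The second block is negative definite and nonsymmetric. The lifted Jacobians are therefore nonsingular and nonsymmetric, they form a compact set, and they satisfy Assumption 2 on the second subspace. Theorem 1 applies with $n+2\ge5$ strategies. $\square$

We now return to unmodified payoffs. Call $x^*$ *stabilizable* if some periodic network makes some equilibrium state over $x^*$ exponentially stable.

**Theorem 3.** *Let $n\ge5$, and let $x^*$ be a regular interior equilibrium. Under each of DRD, DSD, and DPD, it is stabilizable if and only if*

*i) $A$ is negative definite, or*

*ii) $A$ is nonsymmetric and not positive semidefinite.*

*The condition is necessary for every $n\ge2$.*

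*Proof.* For sufficiency, we verify Assumption 2 for $\mathcal K=\{A\}$ and apply Theorem 1. If $A_s$ has two negative eigenvalues, (4) shows that two corresponding orthogonal eigenvectors will do. Otherwise, $A_s$ has exactly one negative eigenvalue and $A_a\ne0$. There are two cases.

Suppose that $A_su=0$ for some $u\ne0$. Then $A_au\ne0$. Choose $\bar v$ in the open cone $\{v:v^\top Av<0\}$ with $\bar v^\top A_au\ne0$. By (4), $D_A(\bar v,u)>0$.

Suppose instead that $A_s$ is nonsingular. The lines of the cone $\{w:w^\top A_sw=0\}$ form a connected set and span $T\Delta$. If all of them were eigenlines of $A_s^{-1}A_a$, the eigenvalue would be constant. Then $A_a$ would be a multiple of $A_s$, and hence zero. So there is a vector $w$ in the cone for which $A_aw$ is not a multiple of $A_sw$. Choose $u$ with $w^\top A_su=0\ne w^\top A_au$. By (4), $D_A(w,u)>0$. Since $A_sw\ne0$, a small perturbation $\bar v$ of $w$ also satisfies $\bar v^\top A\bar v<0$.

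For necessity, suppose that $z^*$ is exponentially stable. Given $y_0\in T\Delta$, perturb the masses of the pure strategies by $\varepsilon y_0$. As $\varepsilon\downarrow0$, the functions $(x(t)-x^*)/\varepsilon$ converge on bounded intervals to the solution of
$$\dot y=\sum_{\{i,j\}\in\mathcal E(t)}w_{ij}^*\,v_{ij}v_{ij}^\top Ay,\qquad y(0)=y_0 .$$
Here $w^*_{ij}>0$ is constant for DRD and DPD, and depends only on the sign of $v_{ij}^\top Ay$ for DSD. The limit system is Lipschitz, and it inherits the bound $\|y(t)\|\le ce^{-\gamma t}\|y_0\|$.

If $A$ is positive semidefinite, the divergence $\sum w^*_{ij}v_{ij}^\top Av_{ij}$ is nonnegative almost everywhere. The flow cannot decrease volume, which contradicts the bound. If $A$ is symmetric but not negative definite, then $y_0^\top Ay_0>0$ for some $y_0$. The function $y^\top Ay$ is nondecreasing along solutions, which again contradicts the bound. These two cases exhaust the ways in which *i)* and *ii)* can both fail. $\square$

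**Remark 3.** Theorem 3 shows that the condition on symmetric matrices in Assumption 1 is necessary. It also shows that the index is no obstacle. In contrast, on a fixed graph, DRD and DPD linearize to $QA$ with $Q$ symmetric and positive semidefinite. Exponential stability then requires $\det(-A)>0$. $\diamond$

For a single game, mixed strategies can often be avoided. Let $\mathcal G$ be a connected graph on the pure strategies. For links $g,h$ with directions $v_g,v_h$, write $B_{gh}=v_g^\top Av_h$.

**Theorem 4.** *Let $x^*$ be a regular interior equilibrium. Suppose that two links $e,f$ of $\mathcal G$ satisfy*
$$B_{ee}<0<B_{ff},\qquad B_{ef}B_{fe}<B_{ee}B_{ff},\tag{10}$$
*and that $B_{eg}B_{ge}\ne0$ for every link $g$ of $\mathcal G$. Then, for each of DRD and DPD, some periodic network that uses one link of $\mathcal G$ at a time makes $x^*$ exponentially stable.*

*Proof.* Put $X_g=v_gv_g^\top A$. Activating link $g$ gives the linearized transition matrix $e^{tX_g}$, where $t\ge0$ can be chosen freely. Let $\mathcal W$ be the set of matrices $Z$ such that $e^{tZ}$ lies in the closed semigroup generated by these transition matrices for all $t\ge0$. It is a closed convex cone. The set $\mathfrak h=\mathcal W\cap(-\mathcal W)$ is a Lie algebra, and conjugation by $e^H$, $H\in\mathfrak h$, preserves $\mathcal W$.

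Let $V_1=\operatorname{span}\{v_e,v_f\}$ and $V_0=\ker X_e\cap\ker X_f$. These subspaces are complementary by (10). The matrix $Z=B_{ff}X_e-B_{ee}X_f\in\mathcal W$ vanishes on $V_0$. On $V_1$, it has zero trace and positive determinant. Thus $e^{tZ}$ is periodic, so $-Z\in\mathcal W$. By convexity, $X_e,X_f\in\mathfrak h$.

Since $B_{ee}B_{ef}B_{fe}\ne0$, the matrices $X_e$, $X_f$, $[X_e,X_f]$, and $[X_e,[X_e,X_f]]$ are linearly independent. Hence $\mathfrak h$ contains the block $\operatorname{End}(V_1)$. In particular, $\mathcal W$ is invariant under conjugation by $\lambda I_{V_1}\oplus I_{V_0}$ for every real $\lambda\ne0$.

Write $v_g=b_1+b_0$ and $v_g^\top A=c_1+c_0$ according to $V_1\oplus V_0$. Conjugating $X_g$ gives
$$b_1c_1+\lambda b_1c_0+\lambda^{-1}b_0c_1+b_0c_0\in\mathcal W .$$
Rescale, and let $\lambda\to\pm\infty$ and $\lambda\to0^\pm$. This shows that $b_1c_0$ and $b_0c_1$ belong to $\mathfrak h$.

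The hypothesis $B_{eg}B_{ge}\ne0$ gives $b_1\ne0$ and $c_1\ne0$. Taking brackets with $\operatorname{End}(V_1)$, we may therefore replace $b_1$ and $c_1$ by any vector and covector of $V_1$. As $g$ varies, the $b_0$ span $V_0$ and the $c_0$ span its dual, because $\mathcal G$ is connected and $A$ is nonsingular.

Thus $\mathfrak h$ contains both off-diagonal blocks as well as $\operatorname{End}(V_1)$, and so it contains every matrix. In particular, $-I\in\mathcal W$. Some finite product of transition matrices then has norm below $1/2$. Repeating the corresponding schedule proves the claim by linearization. $\square$

## V. ILLUSTRATIVE EXAMPLES

### A. A Saddle on a Path

Take $n=4$ and the path graph, with link directions $v_k=e_k-e_{k+1}$. Write $x=\frac14\mathbf 1+\sum_{k=1}^3y_kv_k$, and define a game by $f_4=0$ and
$$f_k-f_{k+1}=-(My)_k,\qquad M=\begin{pmatrix}1&-2&0\\1&1&2\\0&2&1\end{pmatrix}.$$
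Since $\det M=-1$, the barycenter has index $-1$. No fixed graph makes it exponentially stable under DRD or DPD.

The projections associated with the three links are
$$y_1\leftarrow2y_2,\qquad y_2\leftarrow-y_1-2y_3,\qquad y_3\leftarrow-2y_2 .$$
Apply them in the order $3,1,2,1,2,1,3$, starting with $y_2=a$. The updated coordinates take the successive values
$$-2a,\quad2a,\quad2a,\quad4a,\quad0,\quad0,\quad0 .$$
The product is therefore zero. By the proof of Theorem 1, repeating these seven links with a long dwell time makes the saddle exponentially stable under all three dynamics.

### B. Bad Rock–Paper–Scissors with a Triplet

The game simulated in [2] is a twinned version of
$$F(x)=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}x .$$
At the barycenter, $A_s=\frac12I$. By the necessity part of Theorem 3, no periodic network makes this equilibrium exponentially stable, whatever twins or mixed strategies are added.

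Theorem 2 shows that three copies with the interaction (9) change the answer, for any $\sigma>0$. The resulting network also stabilizes the lifted equilibria of all other three-strategy games with the same bounds on $A$ and $A^{-1}$.

### C. Random Games

Fix $x^*\in\operatorname{int}\Delta$ and let $F(x)=M(x-x^*)$, where the entries of $M$ are independent and have a common density. Let $\mathcal G$ be the path. Almost surely, $A$ is nonsingular and all the $B_{gh}$ are nonzero.

For two disjoint links, the numbers $B_{ee},B_{ef},B_{fe},B_{ff}$ are independent and have a common symmetric density. The event $B_{ef}B_{fe}<B_{ee}B_{ff}<0$ therefore has probability $1/8$. It gives (10) after naming the links suitably.

The path contains $\lfloor n/4\rfloor$ such pairs on disjoint sets of nodes, and the corresponding events are independent. Hence Theorem 4 applies with probability at least
$$1-(7/8)^{\lfloor n/4\rfloor}.$$

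## VI. DISCUSSION

A potential makes convergence insensitive to the graph, but it also prevents any graph from stabilizing a saddle. Without a potential, slow cycles of links do net work on the population, although each individual switch is an improvement. Theorem 1 shows that one schedule can exploit this effect throughout a family of games. For instance, suppose that the last strategy is a slack variable with zero payoff, as in the water network of [2]. Assumption 2 then holds if, at the equilibria,
$$\partial_1f_1<0,\qquad\partial_1f_1\,\partial_2f_2>\partial_2f_1\,\partial_1f_2 .$$
No sign information about the other strategies is required for this assumption.

The results have several limitations. For DRD and DSD they are local, and the basin of attraction may be small. We give no bound on the number of nodes or on the period. A mixed node must evaluate a combination of payoffs, and Theorem 2 alters payoffs away from equilibrium. The setting is a single population, so the results do not contradict the impossibility theorem of [6].

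Some common sign condition is necessary in Theorem 1. Under DPD, the linearized period maps for $A$ and $-A$ have reciprocal determinants, so no network stabilizes both. We do not know whether the inequality $D_A(\bar v,u)>0$ can be removed from Assumption 2.

## VII. CONCLUSIONS

We have shown that a periodic network with mixed-strategy nodes can locally stabilize a whole compact family of regular interior Nash equilibria, without feedback and without changing the revision protocol. With at least five strategies and a common condition on one plane, the only obstruction is a symmetric Jacobian that is not negative definite. A fixed cyclic interaction among three copies of one strategy removes both this obstruction and the need for the common condition. Bounds on the period, equilibria on the boundary, and global convergence of the replicator and Smith dynamics remain open.
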